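# The Limits of Gaussian Posterior Sampling for Bandits with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest asymptotic regret of Thompson Sampling on $[0,1]$ rewards when every draw is Gaussian. The mean and variance of a draw may be arbitrary functions of the arm's own rewards, provided that the draws concentrate, in a weak sense, on some increasing function $g$ of the mean reward. The best constant is given by the convex envelope of $\sqrt{2\,\mathrm{KL}}$ in the coordinate $g$. This answers a conjecture of Hu et al. (2024) that Gaussian priors cannot be asymptotically optimal for bounded rewards. The conjecture holds for all such samplers with $g(\mu)=\mu$. It fails for Gaussian samplers in general: with $g(\mu)=\mu^\gamma$, the Lai–Robbins constant is attainable if and only if $\gamma\le 1/3$. For $\gamma=1/3$ we give a closed-form anytime algorithm that attains this constant, is sub-UCB, and has $O(\sqrt{KT\ln K})$ worst-case regret. No choice of $g$ attains the nonparametric constant of Burnetas and Katehakis.

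## 1 Introduction

In a stochastic bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and observes a reward from that arm only. Thompson Sampling draws a number for each arm from a data-dependent distribution and pulls the arm with the largest draw. Gaussian distributions are a common choice because they are cheap to sample and apply to any bounded rewards.

Hu et al. (2024) analyzed draws from $\mathcal N(\hat\mu,1/n)$, where $\hat\mu$ is the average of an arm's $n$ rewards. They reduced the coefficient of $\ln (T)/\Delta_i$ in the regret bound to $1270$. They then asked whether Gaussian priors can be both sub-UCB and asymptotically optimal on bounded rewards, and conjectured that asymptotic optimality is out of reach.

The conjecture is plausible because a Gaussian tail has a quadratic exponent and the Bernoulli divergence is not quadratic. However, an arm must win a round with each of its successive distributions before it can use the next one. Its number of pulls is therefore governed by the *largest* exponent along the way. The square root of a Gaussian exponent is affine, and a maximum of affine functions is convex. The relevant question is thus whether the square root of the divergence is convex.

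**Overview of Contribution 1.** We prove matching lower and upper bounds for Gaussian samplers that concentrate on a given scale $g$ (Theorems 1 and 3). On the natural scale $g(\mu)=\mu$, and for any Bernoulli instance with means at most $1/2$, the best possible coefficient of $\ln(T)/\Delta_i$ lies between $0.4$ and $0.5$. The Lai–Robbins coefficient tends to zero with the means, so no variance estimate can close the gap.

**Overview of Contribution 2.** We construct Thompson Sampling with Cube-root Tangents (TS-CT). It makes one Gaussian draw per arm per round, and the parameters depend only on $(\hat\mu,n)$. It keeps both guarantees that Hu et al. prove for Gaussian priors, up to universal constants, and it is also asymptotically optimal (Theorem 4). The exponent $1/3$ cannot be increased (Corollary 6).

## 2 Learning Problem

There are $K\ge2$ arms. Successive pulls of arm $i$ return independent rewards $X_{i,1},X_{i,2},\dots$ from a law $p_i$ on $[0,1]$ with mean $\mu_i$. Every instance has a unique optimal arm, which we label $1$. Let $\Delta_i=\mu_1-\mu_i$, let $i_t$ be the arm pulled in round $t$, and let $n_i(t)$ count the pulls of arm $i$ up to round $t$. The regret is
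$$\mathcal R(T)=\sum_i\Delta_i\,\mathbb E[n_i(T)].$$

The model $\mathcal P$ is either the set of Bernoulli laws or the set of all laws on $[0,1]$. An algorithm is *uniformly good* on $\mathcal P$ if $\mathcal R(T)=o(T^a)$ for every $a>0$ and every instance with arms in $\mathcal P$.

Write $\mathrm{kl}$ for the Bernoulli divergence. For $y\in[0,1)$, let
$$d(p,y)=\inf\{\mathrm{KL}(p,q): q\text{ is a law on }[0,1]\text{ with mean}>y\}.$$
Following Hu et al., we call a uniformly good algorithm *asymptotically optimal* if
$$\limsup_{T\to\infty}\frac{\mathbb E[n_i(T)]}{\ln T}\le \frac1{\mathrm{kl}(\mu_i,\mu_1)}\qquad\text{whenever } i\ne1 \text{ and }\mu_1<1 .$$
We call it *nonparametrically optimal* if the same holds with $d(p_i,\mu_1)$ in place of $\mathrm{kl}(\mu_i,\mu_1)$ for all bounded rewards. It is *sub-UCB* if $\mathcal R(T)\le C\sum_{i\ne1}(\Delta_i+\ln (T)/\Delta_i)$. Throughout, $C$ denotes a universal constant whose value may change.

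## 3 Related Work

The two optimal constants are due to Lai and Robbins (1985) and Burnetas and Katehakis (1996).

**Deterministic exploration.** DMED and KL-UCB are nonparametrically optimal (Honda and Takemura, 2010; Garivier et al., 2022). UCB-V pulls an arm of variance $\sigma_i^2$ only $O((\sigma_i^2/\Delta_i^2+1/\Delta_i)\ln T)$ times in expectation (Audibert et al., 2009). Corollary 2 rules out both guarantees for concentrating Gaussian samplers.

**Randomized exploration.** Beta posteriors are asymptotically optimal (Kaufmann et al., 2012; Agrawal and Goyal, 2017), and Dirichlet weights are nonparametrically optimal (Riou and Honda, 2020). ExpTS (Jin et al., 2022) and KL Maillard sampling (Qin et al., 2023) have guarantees like those of Theorem 4. They use non-Gaussian probabilities built from the divergence. Baudry et al. (2023) give general sufficient conditions for optimality, which ask the sampling probabilities to match the divergence. Our algorithms match a given level only along a sparse set of sample sizes.

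For Gaussian draws on bounded rewards, the problem-dependent bounds we know have the form $c\ln(T)/\Delta_i$ with a universal $c$ (Agrawal and Goyal, 2017; Jin et al., 2021; Hu et al., 2024). Han (2026) finds the typical pull counts for a fixed noise law. Honda and Takemura (2014), Phan et al. (2019), and Fan and Glynn (2025) show that overconfident posteriors can cause polynomial regret. Our lower bound uses the same mechanism, but optimizes over all concentrating Gaussian rules. These rules are synchronous local index algorithms in the terminology of Gore and Kalyanakrishnan (2026).

We borrow the change of measure of Lai and Robbins and the odds argument of Agrawal and Goyal. We also slightly reduce the effective sample size, as ExpTS does. The cube root is a classical device for improving normal approximations to distributions and likelihoods (Wilson and Hilferty, 1931; Anscombe, 1964).

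## 4 Algorithms

An arm is at *stage* $n$ if it has been pulled $n$ times. Its empirical law and mean are then $\hat p_n$ and $\hat\mu_n$. We add the arm's index as a subscript when needed.

### 4.1 Gaussian samplers

A *Gaussian sampler* is a sequence of measurable maps $(m_n,s_n):[0,1]^n\to\mathbb R\times(0,\infty)$, applied to each arm's own rewards. After pulling every arm once, it pulls in round $t$ the arm that maximizes
$$\theta_i(t)=m_{i,n}+s_{i,n}Z_i(t),\qquad n=n_i(t-1),$$
where the $Z_i(t)$ are independent standard normal variables. The maps may depend on $K$ but not on $t$ or $T$. Without this restriction, one could take the KL-UCB index as the mean and make the variance negligible.

A *scale* is a continuous increasing bijection $g:[0,1]\to[0,1]$. A sampler *tracks* $g$ on $\mathcal P$ if, for i.i.d. rewards from any $p\in\mathcal P$ with mean $x$, the following hold almost surely:

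- **(T1)** $s_n^2\ln n\to0$ and $\liminf_n m_n\ge g(x)$.
- **(T2)** For every $\varepsilon>0$, the set $\{n:m_n\le g(x)+\varepsilon\}$ has positive lower density.

A tracking sampler is *centered* if $m_n\to g(x)$ almost surely. A fixed Gaussian prior with a Gaussian likelihood gives a centered sampler on the natural scale. So do rules with an estimated variance or a vanishing bonus.

Put $h(p,y)=\sqrt{2d(p,y)}$. Its convex envelope in the coordinate $g$ is
$$H_g(p,y)=\sup\{\ell(g(y)):\ \ell\text{ affine},\ \ell(g(z))\le h(p,z)\text{ for all }z\in[0,1)\}.$$
For $p$ with mean $x<1$, also define
$$\rho_g(p)=\inf_{x<z<1}\frac{h(p,z)}{g(z)-g(x)}.$$

**Theorem 1.** *Let a Gaussian sampler track $g$ and be uniformly good on $\mathcal P$. For every instance with arms in $\mathcal P$ and $\mu_1<1$, and every $i\neq1$,*
$$\liminf_{T\to\infty}\frac{n_i(T)}{\ln T}\ge\frac{2}{H_g(p_i,\mu_1)^2}\quad\text{almost surely}.$$
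*The same bound holds for $\mathbb E[n_i(T)]$. If the sampler is centered, $H_g(p_i,\mu_1)$ can be replaced by $\rho_g(p_i)\,(g(\mu_1)-g(\mu_i))$.*

**Corollary 2.** *Under the hypotheses of Theorem 1, let $\Lambda_i=\liminf_T\mathbb E[n_i(T)]/\ln T$.*

**(a)** *On the natural scale, if $p_i$ is Bernoulli and $\mu_1\le1/2$, then*
$$\Lambda_i\ge\frac2{H_g(p_i,\mu_1)^2}=\frac{c(\mu_i)}{\Delta_i^2},\qquad c(x):=\max_{x<y<1}\frac{(y-x)^2}{\mathrm{kl}(x,y)}\in[0.4,\,0.5].$$
*In comparison, $1/\mathrm{kl}(\mu_i,\mu_1)\le2\mu_1/\Delta_i^2$.*

**(b)** *On any scale, a centered sampler is not asymptotically optimal on Bernoulli rewards.*

**(c)** *On any scale, for almost every $x\in(0,1)$ there is $c_x>0$ such that $\Lambda_i\ge c_x/\Delta_i^2$ whenever $\mu_i=x$ and $\Delta_i$ is small enough. This holds whatever the variance of $p_i$. Hence no tracking sampler is nonparametrically optimal, even up to a constant factor.*

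**Comparison with the conjecture of Hu et al.** Parts (a) and (b) prove the conjecture for every fixed Gaussian prior and for much larger classes of rules. Among tracking samplers, they leave only those that are not centered and use a different scale. We turn to these next.

### 4.2 TS-SL-$g$

Thompson Sampling with Supporting Lines (TS-SL-$g$) cycles through affine lower bounds on $h$. Fix an enumeration $(a_j,\sigma_j)_{j\ge0}$ of $\mathbb Q\times\mathbb Q_{>0}$.

> **Algorithm 1: TS-SL-$g$, parameters at stage $n$**
>
> 1. If $n=k^2$, let $j$ be such that $k/2^j$ is an odd integer. Test whether $\sigma_j\le n^{1/8}$ and $(g(y)-a_j)/\sigma_j\le h(\hat p_n,y)$ for all $y\in[0,1)$.
> 2. If $n$ is a square and the test succeeds, set $m_n=a_j$ and $s_n=\sigma_j/\sqrt n$.
> 3. Otherwise, set $m_n=g(\hat\mu_n)$ and $s_n=n^{-3/8}$.

**Theorem 3.** *For every scale $g$, TS-SL-$g$ tracks $g$ and has $O(\ln T)$ regret on every instance with rewards in $[0,1]$. If $\mu_1<1$ and $i\ne1$, then*
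$$\lim_{T\to\infty}\frac{\mathbb E[n_i(T)]}{\ln T}=\frac2{H_g(p_i,\mu_1)^2}.$$

**Discussion of TS-SL-$g$.** A single sampler meets the bound of Theorem 1 on all instances at once. Gaussian noise therefore costs nothing asymptotically exactly where $h$ touches its convex envelope.

### 4.3 TS-CT

For $0\le x<y<1$, define
$$h_x(y)=\sqrt{2\,\mathrm{kl}(x,y)},\qquad \beta_x(y)=\frac{3(y-x)}{y^{1/3}(1-y)\,h_x(y)}.$$
Here $\beta_x(y)$ is the derivative of $u\mapsto h_x(u^3)$ at $u=y^{1/3}$.

> **Algorithm 2: TS-CT, parameters at stage $n$ with $x=\hat\mu_n$**
>
> 1. *Tangent rule.* If $n=k^2$ with $k\ge2$, and the fractional part $y$ of $k\sqrt2$ exceeds $x$, set
> $$m_n=y^{1/3}-\frac{h_x(y)}{\beta_x(y)},\qquad s_n^2=\frac1{(n-n^{5/6})\,\beta_x(y)^2}.$$
> 2. *Default rule.* Otherwise, set
> $$m_n=(x+n^{-1/2})^{1/3},\qquad s_n^2=\frac1{n\,m_n}.$$

**Theorem 4.** *TS-CT tracks $g(\mu)=\mu^{1/3}$. On every instance with rewards in $[0,1]$, for all $T\ge1$ and $i\ne1$,*
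$$\mathcal R(T)\le C\sum_{j\ne1}\frac{\ln(e+T\Delta_j^2)}{\Delta_j}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{\mathbb E[n_i(T)]}{\ln T}\le\frac1{\mathrm{kl}(\mu_i,\mu_1)}.$$
*Its worst-case regret is at most $C\sqrt{KT\ln K}$.*

The construction rests on the following lemma.

**Lemma 5.** *For every $x\in[0,1)$, the function $u\mapsto\sqrt{2\,\mathrm{kl}(x,u^3)}$ is convex on $[x^{1/3},1)$.*

**Discussion of Lemma 5.** The number $y$ is a guess for the unknown $\mu_1$. The tangent rule has the correct tail exponent at $y$, up to a factor tending to one. By convexity, it explores enough at every other level, so a wrong guess is harmless. A nearly correct guess stops a sub-optimal arm at the right time, and such guesses recur regularly.

**Corollary 6.** *Let $\gamma>0$. Some Gaussian sampler that tracks $g(\mu)=\mu^\gamma$ is asymptotically optimal on Bernoulli rewards if and only if $\gamma\le1/3$.*

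## 5 Numerical Examples

The table gives the coefficient of $\ln(T)/\Delta_i$ for Bernoulli arms. The entries are computed from the formulas; we ran no simulations. The second row uses the means from the experiments of Hu et al.

| $(\mu_i,\mu_1)$ | Upper bound of Hu et al. | Lower bound, centered on the natural scale | TS-CT |
|---|---|---|---|
| $(0.01,\,0.02)$ | $1270$ | $0.4$ | $0.032$ |
| $(0.8,\,0.9)$ | $1270$ | $0.32$ | $0.225$ |

## 6 Discussion and future work

The conjecture of Hu et al. is true for Bayesian updates of a fixed Gaussian prior, and false for Gaussian sampling distributions in general. TS-CT is not the posterior of such a prior, and by Corollary 2(b) no counterexample can be.

Three limitations remain. First, the lower bound assumes tracking. A sampler whose draws keep falling below $g(\mu)$ can force pulls of other arms, and we make no claim about it. Second, Theorem 1 does not cover rules that use the horizon, such as TS-MA-$\alpha$ and TS-TD-$\alpha$. Third, we have not optimized the finite-time constant of TS-CT.

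Since $d(p,\cdot)$ is itself convex, noise with exponential tails may lose nothing even on the natural scale. We leave this to future work.

---

# Supplementary Material

Appendix A collects standard facts, and Appendix B proves Theorem 1. Appendix C gives two lemmas shared by the upper bounds, which are proved in Appendices D and E. Appendix F proves the corollaries, and Appendix G proves the worst-case bound.

## A Useful Facts

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\omega(r)=\Phi(r)/\bar\Phi(r)$.

**Fact 7 (Gaussian tails).** For $r\ge0$,
$$\frac{e^{-r^2/2}}{3(1+r)}\le\bar\Phi(r)\le\tfrac12e^{-r^2/2}.$$
Hence the increasing function $\omega$ satisfies $\omega(-r)\le e^{-r^2/2}$ and $\omega(r)\le3(1+r)e^{r^2/2}$.

**Fact 8 (Chernoff–Hoeffding).** For i.i.d. rewards in $[0,1]$ with mean $\mu$, each of the events $\hat\mu_n\ge\mu+\varepsilon$ and $\hat\mu_n\le\mu-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$. For $w>0$,
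$$\mathbb P\{\hat\mu_n<\mu,\ n\,\mathrm{kl}(\hat\mu_n,\mu)\ge w\}\le e^{-w}.$$

**Fact 9.** Let $p$ be a law on $[0,1]$ with mean $x$.

1. On $[0,1)$, the function $d(p,\cdot)$ is nondecreasing, right-continuous and convex. It vanishes at every $y\le x$.
2. For $x\le y<1$,
$$\max\{2(y-x)^2,(\sqrt y-\sqrt x)^2\}\le\mathrm{kl}(x,y)\le d(p,y)\le\ln\frac{1-x}{1-y}.$$
If $p$ is Bernoulli, then $d(p,y)=\mathrm{kl}(x,y)$, and the infimum defining $d$ can be restricted to Bernoulli laws. If $p$ is a point mass, the last inequality is an equality.
3. (Honda and Takemura, 2010.) For $0<y<1$,
$$d(p,y)=\sup_{0\le\lambda<1}\mathbb E_p\ln\Big(1-\lambda\frac{X-y}{1-y}\Big).$$
4. (Garivier et al., 2022.) If $0<x<1$ and $w>0$, then
$$\mathbb P\{n\,d(\hat p_n,x)\ge w\}\le e(2n+1)e^{-w}.$$

Parts 1 and 2 follow from the definition, convexity of KL, the Pinsker, Hellinger and data-processing inequalities, and mixing $p$ with a point mass at $1$. We also use that $H_g(p,\cdot)$ is continuous on $(0,1)$, since it is finite and convex in the coordinate $g$.

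## B Proofs for Theorem 1

Assume throughout this appendix that the sampler tracks $g$ and is uniformly good on $\mathcal P$. All instances have arms in $\mathcal P$.

**Lemma 10.** *For every $\varepsilon>0$, the following hold almost surely.*

*(a) $\theta_1(t)>g(\mu_1)-\varepsilon$ for all large $t$.*

*(b) The rounds with $i_t=1$ and $\theta_1(t)\le g(\mu_1)+\varepsilon$ have positive lower density.*

*Proof.* By uniform goodness and Markov's inequality, $\mathbb P\{2^k-n_1(2^k)\ge2^k/4\}$ is summable in $k$. Since $t-n_1(t)$ is nondecreasing, the Borel–Cantelli lemma gives $n_1(t)\ge t/2$ for all large $t$. Also $|Z_1(t)|\le2\sqrt{\ln t}$ for all large $t$. By (T1),
$$\theta_1(t)-m_{1,n_1(t-1)}\to0 .$$
Part (a) now follows from (T1). By round $T$, arm 1 has been pulled once at every stage below $n_1(T)$, so part (b) follows from (T2). ∎

The next lemma is a pathwise form of the Lai–Robbins argument.

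**Lemma 11.** *Let $\mu_1<1$, $i\ne1$, $a>d(p_i,\mu_1)$, and $T_n=\lceil e^{an}\rceil$. Almost surely, $n_i(T_n)>n$ for all large $n$.*

*Proof.* Choose $q\in\mathcal P$ with mean above $\mu_1$, and choose $a'$, so that $\mathrm{KL}(p_i,q)<a'<a$. Let $\mathbb P'$ refer to the instance with $p_i$ replaced by $q$. Put
$$A_n=\{n_i(T_n)\le n\},\qquad G_n=\sum_{k\le n}\ln\frac{dp_i}{dq}(X_{i,k}).$$
The event $A_n$ depends on the rewards of arm $i$ only through the first $n$. Arm $i$ is optimal under $\mathbb P'$, so for large $n$,
$$\mathbb P\{A_n,\ G_n\le a'n\}\le e^{a'n}\,\mathbb P'(A_n)\le e^{a'n}\,\frac{\mathbb E'[T_n-n_i(T_n)]}{T_n-n}\le e^{-(a-a')n+o(n)}.$$
This is summable. By the strong law, $G_n\le a'n$ for all large $n$. ∎

Represent stage $n$ by the increasing affine function
$$\ell_n(u)=\frac{u-m_n}{s_n\sqrt n}.$$
A draw at this stage exceeds $u$ exactly when its normal variable exceeds $\sqrt n\,\ell_n(u)$.

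**Lemma 12.** *Let $p\in\mathcal P$ have mean $x<1$. For i.i.d. rewards from $p$, almost surely,*
$$\limsup_n\ell_n(g(y))\le H_g(p,y)\qquad\text{for all }y\in(x,1).$$
*For a centered sampler, the right side can be replaced by $\rho_g(p)(g(y)-g(x))$.*

*Proof.* Fix $y\in[0,1)$ and $b>d(p,y)$. By Fact 9(1), there are $y'\in(\max\{x,y\},1)$ and $a$ with $d(p,y')<a<b$. Consider the instance in which arm 1 is Bernoulli with mean $y'$, arm 2 has law $p$, and any other arms always return $0$. Let $T_n=\lceil e^{an}\rceil$.

Since $\sum_nT_ne^{-bn}<\infty$, almost surely $\max_{t\le T_n}Z_2(t)\le\sqrt{2bn}$ for all large $n$. By Lemma 11, for all large $n$, arm 2 is pulled at stage $n$ in some round $t\in(n,T_n]$. In that round $\theta_2(t)\ge\theta_1(t)>g(y)$, by Lemma 10(a). Hence
$$\sqrt n\,\ell_{2,n}(g(y))<Z_2(t)\le\sqrt{2bn}.$$

The functions $\ell_{2,n}$ depend only on the rewards of arm 2. The conclusion is therefore a property of i.i.d. sequences from $p$, whatever the instance. Let $b\downarrow d(p,y)$, and take all rational $y$. By monotonicity of $\ell_n$ and right-continuity of $h$, almost surely
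$$\limsup_n\ell_n(g(y))\le h(p,y)\qquad\text{for all }y\in[0,1).\tag{1}$$

The function $u\mapsto\limsup_n\max\{\ell_n(u),0\}$ is convex, and by (1) it lies below $h(p,g^{-1}(u))$ on $[0,1)$. Its supporting lines are thus admissible in the definition of $H_g$. This proves the first claim.

If $m_n\to g(x)$, then for $y,z\in(x,1)$,
$$\frac{\ell_n(g(y))}{\ell_n(g(z))}\to\frac{g(y)-g(x)}{g(z)-g(x)}.$$
Apply (1) at $z$ and take the infimum over $z$. ∎

*Proof of Theorem 1.* Fix $y\in(\mu_1,1)$, $b>H_g(p_i,y)$, and $\delta\in(0,1)$. Put $r_T=\sqrt{2(1-\delta)\ln T}$.

Let $t_1<t_2<\cdots$ be the rounds after initialization in which $\max_{j\ne i}\theta_j(t)\le g(y)$. By Lemma 10(b), almost surely at least $T/\ln T$ of them occur by round $T$, for all large $T$. Whether $t$ is such a round is determined by the past and by $(Z_j(t))_{j\ne i}$. Thus $Z_i(t_1),Z_i(t_2),\dots$ are i.i.d. standard normal.

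The number of $k\le T/\ln T$ with $Z_i(t_k)>r_T$ is binomial with mean $T^{\delta-o(1)}$. By the Chernoff bound and the Borel–Cantelli lemma, it exceeds $T^{\delta/2}$ for all large $T$.

Suppose that $T$ is large and $n_i(T)\le r_T^2/b^2$. Then $\sqrt n\,\ell_{i,n}(g(y))\le r_T$ for every $n\le n_i(T)$. Lemma 12 gives this for all but finitely many $n$, and $r_T\to\infty$ covers the rest. Arm $i$ is therefore pulled in each of the more than $T^{\delta/2}$ rounds just counted, which is a contradiction. Hence
$$\liminf_T\frac{n_i(T)}{\ln T}\ge\frac{2(1-\delta)}{b^2}.$$

Let $\delta\downarrow0$, $b\downarrow H_g(p_i,y)$, and $y\downarrow\mu_1$ along sequences. Fatou's lemma gives the bound in expectation. For centered samplers, use the second part of Lemma 12 in the same argument. ∎

## C Two Lemmas for the Upper Bounds

Fix a Gaussian sampler and a level $u$. Define
$$r_{j,n}=\frac{u-m_{j,n}}{s_{j,n}},\qquad B=\sum_{n\ge1}\mathbb E[\omega(r_{1,n})].$$

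**Lemma 13.** *Let $i\ne1$ and $L>0$, and let $N,W$ be positive integers. Let $S\subseteq\{N,N+1,\dots\}$ be a deterministic set that meets every block of $W$ consecutive integers in this range. Then*
$$\mathbb E[n_i(T)]\le N+W\Big(1+B+Te^{-L}+\sum_{n\in S}\mathbb P\{r_{i,n}<\sqrt{2L}\}\Big).$$

*Proof.* Let $V$ count the stages in $S$ at which arm $i$ is pulled by round $T$. Then $n_i(T)\le N+W(1+V)$. If such a pull occurs in round $t$ at stage $n$, at least one of the following holds:

- $r_{i,n}<\sqrt{2L}$;
- $Z_i(t)>\sqrt{2L}$;
- every draw in round $t$ is at most $u$.

The first case contributes at most the sum over $S$. The second contributes at most $Te^{-L}$.

For the third case, we use the argument of Agrawal and Goyal (2017). Condition on the past. Let $r=r_{1,n_1(t-1)}$, and let $\pi$ be the probability that all arms other than arm 1 draw at most $u$. The third case has probability $\pi\Phi(r)$, while arm 1 is pulled with probability at least $\pi\bar\Phi(r)$. The expected number of such rounds is therefore at most
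$$\sum_{t>K}\mathbb E\big[\omega(r_{1,n_1(t-1)})\mathbf 1\{i_t=1\}\big]\le B.\qquad∎$$

**Lemma 14.** *Let $Y\ge0$ satisfy $\mathbb P\{Y\ge w\}\le Ae^{-w}$ for all $w>0$. For $\eta\in(0,1]$ and $w_0>0$,*
$$\mathbb E\Big[\omega\big(\sqrt{2(1-\eta)Y}\big)\mathbf 1\{Y\ge w_0\}\Big]\le CA\,\eta^{-3/2}e^{-\eta w_0/2}.$$

*Proof.* By Fact 7, the integrand is at most $f(Y)$, where
$$f(w)=3(1+\sqrt{2w})\,e^{(1-\eta)w}\,\mathbf 1\{w\ge w_0\}.$$
Since $f$ is nondecreasing, integrating the tail bound gives
$$\mathbb E[f(Y)]\le A\int_0^\infty f(w)e^{-w}\,dw\le3Ae^{-\eta w_0/2}\int_0^\infty(1+\sqrt{2w})\,e^{-\eta w/2}\,dw.$$
The last integral is at most $C\eta^{-3/2}$. ∎

## D Proofs for Theorem 3

**Tracking.** We always have $s_n\le n^{-3/8}$. Since $h(\hat p_n,y)=0$ for $y\le\hat\mu_n$, a successful test implies $a_j\ge g(\hat\mu_n)$. Thus $m_n\ge g(\hat\mu_n)$ at every stage, with equality at non-squares. This gives (T1) and (T2).

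Now fix $i\ne1$ and $\mu_i<z'<z<\mu_1$. Put $u=g(z)$ and $\varepsilon=\mu_1-z$. Constants in this appendix may depend on everything except $n$ and $T$.

**Under-estimation of the optimal arm.** We show that $B<\infty$. If $\hat\mu_{1,n}\ge\mu_1-\varepsilon/2$, then
$$r_{1,n}\le-\big(g(\mu_1-\varepsilon/2)-g(z)\big)\,n^{3/8},$$
and the contribution to $B$ is summable. This is the only case when $\mu_1=1$.

The complementary event has probability at most $e^{-n\varepsilon^2/2}$. We split it according to the rule used.

- Under line 3 of Algorithm 1, $r_{1,n}\le n^{3/8}$. The contribution is at most $3(1+n^{3/8})\exp(n^{3/4}/2-n\varepsilon^2/2)$, which is summable.
- Under line 2, let $Y=n\,d(\hat p_{1,n},\mu_1)$. Fact 9(2) gives $Y\ge n\varepsilon^2/2$. The test and the convexity of $d$ give
$$r_{1,n}\le\sqrt{2n\,d(\hat p_{1,n},z)}\le\sqrt{2(z/\mu_1)Y}.$$
By Fact 9(4), Lemma 14 applies with $A=e(2n+1)$, $\eta=\varepsilon/\mu_1$, and $w_0=n\varepsilon^2/2$. This contribution is also summable.

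**Over-estimation of the sub-optimal arm.** Let $H=H_g(p_i,z)$. The line $v\mapsto2(z'-\mu_i)(v-g(z'))$ is admissible by Fact 9(2), so $H>0$.

Fix $\delta\in(0,H/4)$, and choose an admissible line $\ell$ with $\ell(u)>H-\delta$. Its slope is positive because $\ell(0)\le0$. By density, there is $j$ such that $\tilde\ell(v)=(v-a_j)/\sigma_j$ satisfies $\ell-2\delta\le\tilde\ell\le\ell-\delta$ on $[0,1]$.

Choose $0=y_0<\dots<y_M=1$ so that $\tilde\ell\circ g$ increases by at most $\delta/2$ on each cell. By monotonicity of $h$, the pair $(a_j,\sigma_j)$ passes the test whenever $n\ge\sigma_j^8$ and
$$h(\hat p_{i,n},y_l)\ge h(p_i,y_l)-\delta/2\qquad\text{for all }l<M.\tag{2}$$
For $l=0$ this is trivial. For $l>0$, fix a nearly optimal $\lambda<1$ in Fact 9(3). The integrand is then bounded, so Hoeffding's inequality shows that (2) fails with probability exponentially small in $n$. When the pair is used, $r_{i,n}\ge\sqrt n\,(H-3\delta)$.

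At a non-square stage, $r_{i,n}\ge(g(z)-g(z'))\,n^{3/8}$ unless $\hat\mu_{i,n}>z'$. This exception also has exponentially small probability.

Put
$$L=\ln T,\qquad N=\Big\lceil\frac{2L}{(H-3\delta)^2}\Big\rceil,\qquad N_1=\Big(\frac{2L}{(g(z)-g(z'))^2}\Big)^{4/3}.$$
Let $S$ consist of the $n\ge N$ that are either squares $k^2$ with $k\equiv2^j\pmod{2^{j+1}}$, or non-squares with $n\ge N_1$.

The selected squares have gaps $O(\sqrt{N_1})$ up to $N_1$. Beyond $N_1$, one of any two consecutive integers is a non-square. We may therefore take $W=O(L^{2/3})$. For large $T$, the sum over $S$ in Lemma 13 is bounded, and so
$$\mathbb E[n_i(T)]\le\frac{2\ln T}{(H-3\delta)^2}+O(\ln^{2/3}T).$$

This proves logarithmic regret. If $\mu_1<1$, let $\delta\downarrow0$ and $z\uparrow\mu_1$ to obtain the upper limit. Theorem 1 gives the matching lower limit. ∎

## E Proofs for Theorem 4

### E.1 Proof of Lemma 5

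For $y\in(x,1)$, let $f(y)=\mathrm{kl}(x,y)$ and $A(y)=(y-x)^2y^{-2/3}(1-y)^{-2}$. Then $\beta_x^2=9A/(2f)$, so it suffices to show that $A/f$ is nondecreasing.

Using $f'(y)=(y-x)/(y(1-y))$, we compute
$$\psi(y):=\frac{A'(y)}{f'(y)}=\frac1{1-y}\Big[\frac43y^{1/3}+\frac23xy^{-2/3}+\frac{2y^{1/3}(y-x)}{1-y}\Big].$$
The first two terms in the bracket have total derivative $\frac49y^{-5/3}(y-x)\ge0$. Thus $\psi$ is increasing. Both $A$ and $f$ tend to $0$ as $y\downarrow x$, so
$$A(y)=\int_x^y\psi f'\le\psi(y)f(y).$$
Therefore $(A/f)'=f'(\psi f-A)/f^2\ge0$. ∎

### E.2 Proof of Theorem 4

Let $\eta_n=\frac34n^{-1/6}$ if $n$ is a square, and $\eta_n=\frac34$ otherwise.

**Lemma 15.** *At stage $n$ of TS-CT, let $x=\hat\mu_n$, $z\in(0,1)$, and $r=(z^{1/3}-m_n)/s_n$.*

*(a) If $z\le x$, then $r\le-\sqrt n\,(x-z)/5$.*

*(b) If $z>x$, then $r\le\sqrt{2(1-\eta_n)\,n\,\mathrm{kl}(x,z)}$.*

*Proof.* Under the default rule, put $a=x+n^{-1/2}\le2$. Then
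$$r=\sqrt n\,a^{1/6}(z^{1/3}-a^{1/3}).\tag{3}$$
For $z\le a$, concavity of the cube root gives $r\le-\sqrt n\,(a-z)/(3\sqrt a)$. This proves (a), and it proves (b) when $x<z\le a$. For $z>a$, Fact 9(2) gives
$$r=\frac{\sqrt n}3\int_a^za^{1/6}w^{-2/3}\,dw\le\frac23\sqrt n\,(\sqrt z-\sqrt a)\le\frac23\sqrt{n\,\mathrm{kl}(x,z)},$$
which proves (b).

Under the tangent rule, $r=\sqrt{n-n^{5/6}}\;\ell(z^{1/3})$, where $\ell$ is the tangent to $v\mapsto h_x(v^3)$ at $y^{1/3}$. Lemma 5 gives (b), and also $\ell(x^{1/3})\le0$. The slope of $\ell$ is at least the right derivative of $h_x(v^3)$ at $x^{1/3}$, which is at least $6x^{2/3}$ by Pinsker's inequality. For $z\le x$, it follows that
$$\ell(z^{1/3})\le-6x^{2/3}(x^{1/3}-z^{1/3})\le-2(x-z).$$
Since $n-n^{5/6}\ge n/5$ for $n\ge4$, part (a) follows. ∎

**Tracking.** Both rules have $m_n\ge\hat\mu_n^{1/3}$, and $m_n-\hat\mu_n^{1/3}\to0$ along non-squares. The default rule has $s_n^2\le n^{-5/6}$. For the tangent rule, Lemma 5 and Fact 9(2) give
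$$\beta_x(y)\ge\frac{h_x(y)}{y^{1/3}-x^{1/3}}\ge y^{1/6}.$$
Moreover $y\ge1/(3k)$, because $2k^2-\lfloor k\sqrt2\rfloor^2\ge1$. Thus $s_n^2=O(n^{-5/6})$ under both rules, and (T1) and (T2) hold.

Now fix $i\ne1$ and $0<\varepsilon\le\Delta_i/4$. Put
$$z=\mu_1-\varepsilon,\qquad u=z^{1/3},\qquad L=\ln(e+T\varepsilon^2),\qquad\kappa=\mathrm{kl}(\mu_i+\varepsilon,\mu_1-2\varepsilon).$$
Then $\kappa\ge2\varepsilon^2$ and $Te^{-L}\le\varepsilon^{-2}$.

**Under-estimation of the optimal arm.** If $\hat\mu_{1,n}\ge\mu_1-\varepsilon/2$, Lemma 15(a) gives $\omega(r_{1,n})\le e^{-n\varepsilon^2/200}$.

Otherwise, $Y=n\,\mathrm{kl}(\hat\mu_{1,n},\mu_1)\mathbf 1\{\hat\mu_{1,n}<\mu_1\}$ is at least $n\varepsilon^2/2$, and Lemma 15 gives $r_{1,n}\le\sqrt{2(1-\eta_n)Y}$. By Fact 8, Lemma 14 applies with $A=1$. Hence
$$B\le\sum_ne^{-n\varepsilon^2/200}+C\sum_ne^{-3n\varepsilon^2/16}+C\sum_kk^{1/2}e^{-3k^{5/3}\varepsilon^2/16}\le\frac C{\varepsilon^2}.$$
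For the last sum, use $k^{1/2}\le k^{5/3}-(k-1)^{5/3}$ and compare with $\int_0^\infty e^{-3v\varepsilon^2/16}\,dv$.

**Over-estimation of the sub-optimal arm.** Let $E_n=\{\hat\mu_{i,n}\le\mu_i+\varepsilon\}$. Fact 8 gives $\sum_n\mathbb P(E_n^c)\le\varepsilon^{-2}$. We identify two types of stage at which $E_n$ implies $r_{i,n}\ge\sqrt{2L}$.

*Type 1.* Let $n\ge\varepsilon^{-2}$ be a non-square. On $E_n$, the number $a$ in (3) satisfies $n^{-1/2}\le a\le z-\varepsilon$. Thus $r_{i,n}>0$, and
$$\frac{r_{i,n}^2}2\ge\frac{n\,a^{1/3}(z-a)^2}{18\,z^{4/3}}\ge\frac1{72}\min\{n\varepsilon^2,\ n^{5/6}\varepsilon^{2/3}\}.$$
The two terms in the minimum cover the cases $a\ge z/2$ and $a<z/2$. Type 1 stages are the non-squares with
$$n\ge N_1:=\max\{72L\varepsilon^{-2},\ (72L)^{6/5}\varepsilon^{-4/5}\}.$$

*Type 2.* Let $n=k^2\ge4$, where the fractional part $y$ of $k\sqrt2$ lies in $J=[z-\varepsilon,z]$. On $E_n$ the tangent rule applies. Since $z\ge y$,
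$$r_{i,n}\ge\sqrt{2(n-n^{5/6})\,\kappa}.$$
Let $N_0$ be the least integer $n\ge4$ with $n-n^{5/6}\ge L/\kappa$. Type 2 stages are the squares just described with $n\ge N_0$. We have $N_0\le CL/\varepsilon^2$, and therefore
$$N_0\le\frac L\kappa+N_0^{5/6}+4\le\frac L\kappa+\frac{CL^{5/6}}{\varepsilon^2}.$$

Any $\lceil12/\varepsilon\rceil$ consecutive integers include some $k$ with $y\in J$. To see this, note that the denominators of the convergents of $\sqrt2$ grow by a factor of at most 3. So there is a reduced fraction $M/D$ with $|\sqrt2-M/D|<D^{-2}$ and $4/\varepsilon\le D\le12/\varepsilon$. Modulo 1, any $D$ consecutive multiples of $\sqrt2$ lie within $1/D$ of the respective points of a grid with spacing $1/D$. One of them is within $3/(2D)<\varepsilon/2$ of the midpoint of $J$.

**Combining the bounds.** If $S$ contains only stages of these two types, the bracket in Lemma 13 is at most $C/\varepsilon^2$.

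Suppose first that $72L\le\varepsilon^{-6}$. Then $N_1=72L/\varepsilon^2$. Take $N=\lceil N_1\rceil$ and $W=2$, and let $S$ be the Type 1 stages. This gives
$$\mathbb E[n_i(T)]\le\frac{CL}{\varepsilon^2}.\tag{4}$$

Suppose instead that $72L>\varepsilon^{-6}$. Then $N_1=(72L)^{6/5}\varepsilon^{-4/5}$. Take $N=N_0$, and let $S$ contain all stages $n\ge N_0$ of either type. Using Type 2 stages below $N_1$ and Type 1 stages above it, we can take
$$W\le C\Big(\frac{\sqrt{N_1}}\varepsilon+\frac1{\varepsilon^2}\Big)\le CL^{3/5}\varepsilon^{-7/5}\le CL^{5/6}.$$
Lemma 13 then gives
$$\mathbb E[n_i(T)]\le\frac L\kappa+\frac{CL^{5/6}}{\varepsilon^2}.\tag{5}$$

With $\varepsilon=\Delta_i/4$, both (4) and (5) give $\mathbb E[n_i(T)]\le C\ln(e+T\Delta_i^2)/\Delta_i^2$. This proves the finite-time bound.

For fixed $\varepsilon$, inequality (5) applies for all large $T$, so $\limsup_T\mathbb E[n_i(T)]/\ln T\le1/\kappa$. Letting $\varepsilon\downarrow0$ proves asymptotic optimality. ∎

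## F Proofs for Corollaries 2 and 6

If $p$ has mean $x$ and $x<y\le y_0<1$, every admissible line lies below the chord from $x$ to $y_0$. Therefore
$$H_g(p,y)\le h(p,y_0)\,\frac{g(y)-g(x)}{g(y_0)-g(x)}.\tag{6}$$
We also use the identity
$$Q(x,y):=\frac{\mathrm{kl}(x,y)}{(y-x)^2}=\int_0^1\frac{t\,dt}{w_t(1-w_t)},\qquad w_t=x+t(y-x).\tag{7}$$

*Proof of Corollary 2.* (a) Let $x=\mu_i<1/2$. By (7), $Q(x,\cdot)$ is strictly decreasing on $(x,1/2]$ and tends to infinity at $1$. Its minimum is thus attained at some $y^*\ge1/2$.

The line $y\mapsto\sqrt{2Q(x,y^*)}\,(y-x)$ is admissible. By (6) with $y_0=y^*$, it equals $H_g$ on $(x,y^*]$. This gives the stated formula, with $c(x)=1/Q(x,y^*)$.

Pinsker's inequality gives $c(x)\le0.5$. The integral in (7) is jointly convex in $(x,y)$. It equals $2$ at $(1/2,1/2)$, and it equals $\ln(10/3)/0.49<2.5$ at $(0,0.7)$. Hence $Q(x,\,0.7-0.4x)<2.5$, and $c(x)\ge0.4$. Finally, (7) gives $Q(\mu_i,\mu_1)\ge1/(2\mu_1)$.

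(b) Fix a Bernoulli law $p_i$ and let $\mu_1\uparrow1$. Theorem 1 gives $\Lambda_i\ge2/\rho_g(p_i)^2>0$, whereas $1/\mathrm{kl}(\mu_i,\mu_1)\to0$.

(c) The monotone function $g$ has a finite derivative at almost every $x$. Fix such an $x$, and let $y_0=(1+x)/2$. By Fact 9(2), $h(p,y_0)\le\sqrt{2\ln2}$ for every $p$ with mean $x$. So (6) gives $H_g(p,x+\Delta)=O(\Delta)$ as $\Delta\downarrow0$, uniformly in $p$. Theorem 1 yields the stated bound. For the point mass at $x$, Fact 9(2) gives $1/d(p,x+\Delta)\le1/\Delta$, which proves the last claim. ∎

For $x\ge1/2$, identity (7) gives $\inf_{y>x}Q(x,y)=1/(2x(1-x))$. This yields the entry $0.32$ in Section 5.

*Proof of Corollary 6.* Let $p$ be Bernoulli with mean $x$. By Lemma 5, $v\mapsto h(p,v^3)$ is convex and nondecreasing on $[0,1)$. If $\gamma\le1/3$, composing it with the convex map $u\mapsto u^{1/(3\gamma)}$ preserves convexity. Hence $H_g=h$ on $(0,1)$, and Theorem 3 supplies an optimal sampler.

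Now let $\gamma>1/3$ and $0<x<1$. Expanding (7) as $y\downarrow x$ gives
$$\frac{h_x(y)}{y^\gamma-x^\gamma}=\frac{x^{1-\gamma}}{\gamma\sqrt{x(1-x)}}\Big[1+\Big(\frac{1-\gamma}2-\frac{1-2x}{3(1-x)}\Big)\frac{y-x}x+O\big((y-x)^2\big)\Big].$$
For small $x$, the first-order coefficient is negative. So there are $x<y<y_0$ such that this ratio is smaller at $y_0$ than at $y$. By (6), $H_g(p,y)<h(p,y)$. Theorem 1 then excludes asymptotic optimality at $(\mu_i,\mu_1)=(x,y)$. ∎

## G Worst-case Regret Bound

Let $\Delta_*=\sqrt{K\ln (K)/T}$. Arms with $\Delta_i\le\Delta_*$ contribute at most $T\Delta_*$ in total. For $\Delta_i>\Delta_*$,
$$\frac{\ln(e+T\Delta_i^2)}{\Delta_i}\le\frac{\ln(e+K\ln K)+2\ln(\Delta_i/\Delta_*)}{\Delta_i}\le\frac{C\ln K}{\Delta_*}.$$
Summing the per-arm bound of Appendix E over these arms gives $\mathcal R(T)\le C\sqrt{KT\ln K}$ for TS-CT. ∎
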